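\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lbb}{\mathbb{L}}
\newcommand{\wt}{\widetilde}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\title{Identifiability of $t$-Process Nonlinear ICA under\\ Arbitrary Noise and Non-Injective Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear ICA with $t$-process components (tp-NICA) is a generative model for spatial data. It is known to be identifiable up to component-wise bijections when the mixing is smooth and injective, the noise is additive, and the noise-free data have light tails. We show that on an infinite lattice, with standard covariance kernels, these assumptions can all be dropped. We replace mixing and noise by one unknown Markov kernel, or channel, acting at each location. For every injective channel, and a class of kernels that includes the squared exponential, Mat\'ern and rational quadratic families, the components are identified up to order and sign, together with their number, kernels and degrees of freedom. The only exception is rotation among Gaussian components with a common kernel. For powered exponential kernels injectivity is unnecessary: every measurable channel without a redundant direction is identified up to a linear map, even if it outputs one bit per location. With distinct kernels this map is a scaled permutation. No genericity is assumed, and the one excluded case, exponential kernels on a line, has a counterexample. For additive noise we also strengthen the existing theorem for general, non-stationary kernels.
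\end{abstract}

\section{INTRODUCTION}
Latent features learned without supervision can be interpreted only to the extent that the data determine them. For nonlinear mixtures of independent components, i.i.d.\ data do not (Hyv\"arinen and Pajunen, 1999). Identifiable models therefore use further structure, such as auxiliary variables (Khemakhem et al., 2020) or dependence between observations (Hyv\"arinen and Morioka, 2017; H\"alv\"a et al., 2021).

For spatial data, H\"alv\"a, So, Turner and Hyv\"arinen (2024) proposed tp-NICA, in which independent $t$-processes are observed as $x_l=f(s_l)+\varepsilon_l$ at locations $l$. Their main theorem identifies $f^{-1}$ up to permutation and component-wise bijections, for an unknown noise law. They also show that the noise-free Gaussian limit, gp-NICA, is identifiable exactly when the kernels are distinct.

Their main theorem has three restrictions. First, it requires $f(s_l)$ to have all exponential moments, although $t$-processes have polynomial tails. This excludes every $f$ that grows like a positive power of $\|s\|$, including injective linear maps and leaky-ReLU networks with injective layers. Second, the noise must be additive, which excludes counts, speckle and quantization. Third, $f$ must be a diffeomorphism onto its image, so there can be no more components than observed variables.

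Our first contribution (Theorem~\ref{t:inj}) removes the tail, smoothness and additivity assumptions. We allow any conditional law of $x_l$ given $s_l$ that distinguishes different values of $s_l$, and we determine exactly which models have the same law. No nonlinear component-wise indeterminacy remains.

Our second contribution (Theorem~\ref{t:gen}) removes injectivity too, for a class of kernels containing the squared exponential kernel used in the experiments of H\"alv\"a et al.\ (2024). In particular, the law of a binary image can identify any number of components.

These two theorems use the law of the whole lattice field, which is unavoidable at this level of generality. Theorem~\ref{t:add} returns to additive noise and treats general index sets and kernels.

\section{BACKGROUND}
We collect the earlier results on which we draw.

\subsection{Identifiability and Nonlinear ICA}\label{s:snica}
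Let $x_l=y_l+\varepsilon_l\in\R^M$, where the $y_l$ have a common marginal law and the noise is i.i.d.\ and independent of $y$. H\"alv\"a et al.\ (2021) assume, for two locations $l_1,l_2$:
\begin{itemize}
\item[(A1)] $\E e^{\langle\lambda,y_{l_1}\rangle}\le C_1e^{C_2\|\lambda\|^\varrho}$ for all real $\lambda$, with some $\varrho<3$;
\item[(A2)] for no $\eta\in\mathbb C^M$ is $\E[e^{\langle\eta,y_{l_2}\rangle}\mid y_{l_1}]$ almost surely zero;
\item[(A3)] no real projection of $y_{l_1}$ has a non-degenerate Gaussian convolution factor.
\end{itemize}
Their Theorem~1 states that, under these assumptions, the law of $x$ determines the laws of $y$ and of the noise, up to moving a constant vector from one to the other. Theorem~1 of H\"alv\"a et al.\ (2024) assumes (A1)--(A3) for $y_l=f(s_l)$.

\subsection{Gaussian Processes and $t$-Processes}
Let $z$ be a centred Gaussian process with unit variance and kernel $\kappa$. Let $\tau$ be an independent Gamma variable with shape and rate $\nu/2$. Then $\tau^{-1/2}z$ is a $t$-process with kernel $\kappa$ and $\nu$ degrees of freedom. For $\nu=\infty$ we put $\tau=1$.

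We use Mehler's formula in the following form. If the pairs $(z_i,z_i')$ are independent and standard bivariate normal with correlations $\rho_i$, then the Hermite polynomials, which form an orthogonal basis of the Gaussian $L^2$ space, satisfy $\E[\mathrm{He}_\alpha(z')\mid z]=\rho^\alpha\mathrm{He}_\alpha(z)$.

\subsection{O-minimality}\label{s:omin}
There is an expansion of the real field, the Pfaffian closure of $\R_{\mathrm{an}}$, with the following properties (van den Dries, 1986; Speissegger, 1999). ``Definable'' always refers to this structure.
\begin{itemize}
\item[(O1)] A function that is real analytic near a compact cube is definable on that cube. Arithmetic operations, composition and inversion preserve definability.
\item[(O2)] If $F:\R^2\to\R$ is $C^1$ and definable, every solution $y:\R\to\R$ of $y'=F(t,y)$ is definable.
\item[(O3)] Every definable subset of $\R$ is a finite union of points and intervals.
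\end{itemize}

\section{MODEL DEFINITION}
A model has $N\ge1$ independent components. Component $i$ is a $t$-process with kernel $\kappa_i$ and $\nu_i\in(0,\infty]$ degrees of freedom, so Gaussian components are allowed. We write
\[
s_l=V^{1/2}z_l,\qquad V=\diag(1/\tau_1,\dots,1/\tau_N),\qquad l\in\Lbb .
\]
A \emph{channel} is a Markov kernel $s\mapsto Q_s$ from $\R^N$ to a standard Borel space $\mathcal X$. Given the components, the observations are independent, with
\[
x_l\sim Q_{s_l}.
\]
Constant means and scales of the components are absorbed into $Q$. The original tp-NICA model has the \emph{additive} channel $Q_s=\delta_{f(s)}*P$, where $P$ is the noise law.

A channel is \emph{injective} if $Q_s\ne Q_{s'}$ whenever $s\neq s'$. For an invertible matrix $A$, the channel $Q\circ A$ is $s\mapsto Q_{As}$. Equalities between channels are understood Lebesgue almost everywhere. Tildes denote a second model with the same $\Lbb$ and $\mathcal X$. A matrix $A$ is \emph{kernel-preserving} if $A_{ij}=0$ unless $\kappa_i=\wt\kappa_j$.

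\begin{Definition}[Equivalence]
Two models are equivalent if $\wt N=N$ and $\wt Q=Q\circ A$ for an orthogonal matrix $A$ such that $A_{ij}=0$ unless $(\nu_i,\kappa_i)=(\wt\nu_j,\wt\kappa_j)$, and each row $i$ with $\nu_i<\infty$ has one nonzero entry.
\end{Definition}
Such an $A$ is a signed permutation, except that it may rotate Gaussian components with a common kernel. The field $A\wt s$ has the law of $s$, so equivalent models give the same law of $x$.

Except in Theorem~\ref{t:add}, we take $\Lbb=\mathbb N^d$ or $\mathbb Z^d$, and the kernels are stationary correlation functions $\kappa:\R^d\to\R$.

\begin{Definition}[Kernel classes]
A kernel is \emph{tame} if it is continuous, vanishes at infinity, and for each $l\neq0$ the function $t\mapsto\kappa(tl)$ is real analytic on $(0,\infty)$ and definable for large $t$. It is \emph{powered exponential} if $\kappa(l)=\exp(-\|Cl\|^\gamma)$ with $C$ invertible and $0<\gamma\le2$.
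\end{Definition}
By (O1) and (O2), the exponential, the logarithm and real powers are definable. Hence powered exponential and rational quadratic kernels are tame. So are all Mat\'ern kernels. Indeed, for the modified Bessel function $K_p$, put $Y(u)=K_p(e^u)$ and $w=Y'/Y$. Then $w'=e^{2u}+p^2-w^2$ and $Y'=wY$, so (O2) applies twice. Convex combinations, products and separable space-time products of tame kernels are also tame.

\section{IDENTIFIABILITY}
We begin with injective channels.

\begin{Theorem}[Identifiability under arbitrary noise]\label{t:inj}
Two models with tame kernels and injective channels give the same law of $(x_l)_{l\in\Lbb}$ if and only if they are equivalent.

This applies to additive channels with arbitrary injective Borel maps $f,\wt f$ and arbitrary noise laws. In that case $\wt f(s)=f(As)+c$ almost everywhere and $P=\delta_c*\wt P$, for some $c\in\R^M$.
\end{Theorem}

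Thus a model is identified up to signed permutation unless two of its Gaussian components share a kernel. The proof, in Appendix~\ref{a:proofs}, shows that the moments observed on the lattice determine those at real locations. Letting locations merge then supplies repeated measurements of a single latent vector.

Without injectivity we must exclude components that have no effect. Call $Q$ \emph{redundant} if there is a vector $u\neq0$, supported on components with a common kernel, such that for every $t$ we have $Q_{s+tu}=Q_s$ for almost all $s$. With distinct kernels, this just says that $Q$ ignores a component. Let $\Sym(Q)$ be the group of invertible matrices $G$ such that $Q\circ G=Q$ and $G_{ij}=0$ unless $\kappa_i=\kappa_j$.

\begin{Theorem}[Identifiability without injectivity]\label{t:gen}
Consider two models with powered exponential kernels, where either $d\ge2$ or no exponent $\gamma$ equals $1$. Assume that $Q$ is not redundant, and that either $\wt Q$ is not redundant or $\wt N\le N$. If the models give the same law of $(x_l)_{l\in\Lbb}$, then
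\[
\wt N=N\quad\text{and}\quad\wt Q=Q\circ A
\]
for an invertible kernel-preserving matrix $A$. Moreover:
\begin{itemize}
\item[(a)] If $\kappa_1,\dots,\kappa_N$ are distinct, $A$ is a scaled permutation.
\item[(b)] If $\Sym(Q)$ is countable and no two Gaussian components of the first model share a kernel, $A$ can be chosen to be a scaled permutation.
\item[(c)] If $\Sym(Q)=\{I\}$, the models are equivalent.
\end{itemize}
\end{Theorem}

For example, let $x_l$ be the indicator that $s_l$ lies in the simplex with vertices $e_1,\dots,e_N$ and $-(2,3,\dots,N+1)$. A linear symmetry permutes the vertices. Their unique linear relation has distinct positive coefficients, so the symmetry is the identity. By (c), this binary field determines $N$, the kernels, the degrees of freedom and the simplex, up to equivalence among non-redundant models.

The difficulty in Theorem~\ref{t:gen} is that a nonlinear function of one component can imitate another. The square of a Gaussian field with kernel $e^{-\|l\|^2}$, for instance, has correlation $e^{-2\|l\|^2}$. We make no assumption that excludes such coincidences. The proof separates them using correlations of all orders.

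For additive noise, the kernels need be neither stationary nor tame.

\begin{Theorem}[General kernels]\label{t:add}
Consider two additive models on any countable index set, with injective Borel mixing maps and finite degrees of freedom. Suppose that, for one pair of locations, all the correlations $\kappa_i(l,l')$ and $\wt\kappa_j(l,l')$ lie in $(-1,1)\setminus\{0\}$. Assume one of the following:
\begin{itemize}
\item[(i)] both models satisfy (A1)--(A3) at some common pair of locations;
\item[(ii)] $\Lbb$ is infinite, $f$ and $\wt f$ are continuous at $0$, and the characteristic function of $P$ has a nowhere dense zero set.
\end{itemize}
If the models give the same law of $x$, then they are equivalent through a signed permutation.
\end{Theorem}

Case (i) is the setting of H\"alv\"a et al.\ (2024), apart from the exclusion of zero correlations. It drops smoothness, removes the component-wise bijections and identifies the $\nu_i$. Case (ii) covers, for example, every injective neural network with Gaussian noise. Its proof exploits the non-ergodicity of $t$-processes: realizations with very small scales reveal the noise law.

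Finally, the main hypotheses of Theorems~\ref{t:inj} and~\ref{t:gen} cannot simply be deleted.

\begin{Proposition}[Counterexamples]\label{p:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Theorems~\ref{t:inj} and~\ref{t:gen}(c) fail on every finite set of locations.
\item[(b)] Theorem~\ref{t:inj} fails for general continuous kernels vanishing at infinity.
\item[(c)] Theorem~\ref{t:gen} fails if $\wt Q$ may be redundant with $\wt N>N$.
\item[(d)] Theorem~\ref{t:gen} fails for $d=1$ and $\kappa(l)=e^{-|l|}$.
\end{itemize}
\end{Proposition}

By (d), a model can be identifiable from planar data but not from a line through the same field.

\section{RELATED WORK}
The closest results are those of H\"alv\"a et al.\ (2021, 2024), whose treatment of noise builds on Gassiat et al.\ (2022). Sipil\"a et al.\ (2024, 2025) identify spatial and spatio-temporal sources from non-stationarity, up to permutation, location and scale in Gaussian autoregressive cases. They work in the auxiliary-variable framework, with injective mixing.

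Non-additive noise has mostly been handled through several conditionally independent measurements of one latent vector. Hu and Schennach (2008) and Zheng et al.\ (2025) assume injectivity of the associated integral operators. Sahani (2026) assumes exponential-family posteriors whose parameters are open maps of the observations. We have one measurement per latent vector, and neither assumption can hold for a binary measurement of a continuous latent. Lopez et al.\ (2024) reduce known Poisson and negative binomial noise to the noise-free case. They, and Xi and Bloem-Reddy (2023), discuss the obstacles posed by finite outputs. Our results show that spatial dependence can overcome those obstacles.

Several of our tools are borrowed. Recovering Gaussian variables from Hermite eigenfunctions goes back to Lancaster (1957); see Sprekeler et al.\ (2014) and Han et al.\ (2026) for related uses in representation learning. Comparing mixed derivatives of log-densities follows Hyv\"arinen and Morioka (2017). In the proof of Theorem~\ref{t:gen}, Step~2 adapts the connectors of Lov\'asz and Szegedy (2009). Step~3 is a block version of the known fact that real tensors are determined, up to an orthogonal map, by all their contractions (Schrijver, 2008; Young, 2025). What is new there is that the law of the lattice field determines these contractions. Proposition~\ref{p:sharp}(d) uses inequivalent Clifford systems as in Ferus et al.\ (1981).

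\paragraph{Limitations}
Our results concern population laws and give no rates. Theorems~\ref{t:inj} and~\ref{t:gen} restrict the kernels of both models, and we have not extended Theorem~\ref{t:gen} to all tame kernels. When kernels repeat and $\Sym(Q)$ is uncountable, we prove only linear identifiability within groups of equal kernels. Finally, identifying a noisy or non-injective channel does not make the realized components a function of the data.

\section{CONCLUSION}
With standard kernels on a lattice, the dependence of $t$-process components identifies the observation mechanism without assumptions on its tails, its smoothness or the form of its noise. For powered exponential kernels in two or more dimensions, it does so without injectivity. This gives a basis for using tp-NICA with count, binary and overcomplete data.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
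van den Dries, L. (1986). A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull.\ AMS} 15.

Ferus, D., Karcher, H., and M\"unzner, H.-F. (1981). Cliffordalgebren und neue isoparametrische Hyperfl\"achen. \emph{Math.\ Z.} 177.

Gassiat, \'E., Le Corff, S., and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann.\ Statist.} 50.

H\"alv\"a, H., Le Corff, S., Leh\'ericy, L., So, J., Zhu, Y., Gassiat, \'E., and Hyv\"arinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. \emph{NeurIPS}.

H\"alv\"a, H., So, J., Turner, R. E., and Hyv\"arinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. \emph{AISTATS}. arXiv:2311.16849.

Han, Z., Matthes, S., and Shen, H. (2026). Provable subspace identification of nonlinear multi-view CCA. arXiv:2602.23785.

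Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76.

Hyv\"arinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. \emph{AISTATS}.

Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks} 12.

Khemakhem, I., Kingma, D., Monti, R., and Hyv\"arinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. \emph{AISTATS}.

Lancaster, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. \emph{Biometrika} 44.

Lopez, R., et al.\ (2024). Toward the identifiability of comparative deep generative models. arXiv:2401.15903.

Lov\'asz, L. and Szegedy, B. (2009). Contractors and connectors of graph algebras. \emph{J.\ Graph Theory} 60.

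Sahani, M. (2026). Sufficient conditions for the identifiability of exponential-family recognition-parametrised models. arXiv:2612.49199.

Schrijver, A. (2008). Graph invariants in the edge model. In \emph{Building Bridges}. Springer.

Sipil\"a, M., Nordhausen, K., and Taskinen, S. (2024). Nonlinear blind source separation exploiting spatial nonstationarity. \emph{Information Sciences} 665.

Sipil\"a, M., Nordhausen, K., and Taskinen, S. (2025). Identifiable autoregressive variational autoencoders for nonlinear and nonstationary spatio-temporal blind source separation. arXiv:2509.11962.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{J.\ Reine Angew.\ Math.} 508.

Sprekeler, H., Zito, T., and Wiskott, L. (2014). An extension of slow feature analysis for nonlinear blind source separation. \emph{JMLR} 15.

Weyl, H. (1939). \emph{The Classical Groups}. Princeton University Press.

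Xi, Q. and Bloem-Reddy, B. (2023). Indeterminacy in generative models: characterization and strong identifiability. \emph{AISTATS}.

Young, B. (2025). The converse of the real orthogonal Holant theorem. \emph{ICALP}.

Zheng, Y., Liu, Y., Yao, J., Hu, Y., and Zhang, K. (2025). Nonparametric factor analysis and beyond. arXiv:2503.16865.
\par}

\appendix
\section{Appendix: Reduction to Gaussian Components}
Given $V$, a model becomes a Gaussian model with the same kernels and the channel $Q\circ V^{1/2}$. This channel is injective, or redundant, exactly when $Q$ is.

\begin{Lemma}\label{l:couple}
Suppose two lattice models have kernels vanishing at infinity and give the same law of $x$. Then $V$ and $\wt V$ can be coupled so that, almost surely, the Gaussian models with channels $Q\circ V^{1/2}$ and $\wt Q\circ\wt V^{1/2}$ give the same law.
\end{Lemma}
\paragraph{Proof}
Let $\mathbb P_V$ be the law of $x$ given $V$. Under it, $x_l$ is a fixed function of $z_l$ and an independent uniform variable attached to $l$. Since the correlations vanish at infinity, the shift along the first axis is mixing.

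Fix a countable generating $\pi$-system of cylinder events $C$. By the ergodic theorem, the frequency of $C$ along shifts converges almost surely to $\mathbb P_V(C)$. Hence the random sequences $(\mathbb P_V(C))_C$ and $(\wt{\mathbb P}_{\wt V}(C))_C$ have the same law. Draw this sequence once, and draw $V$ and $\wt V$ from their conditional laws given it. \done

\begin{Lemma}\label{l:lift}
Suppose $\wt N=N$ and, under some coupling, there is almost surely an orthogonal kernel-preserving $O$ with $\wt Q\circ\wt V^{1/2}=Q\circ V^{1/2}O$. Then $\wt Q=Q\circ A$ for an invertible kernel-preserving $A$.

If $\Sym(Q)$ is countable, $A$ can be chosen as the direct sum of a scaled permutation between the non-Gaussian components and an orthogonal matrix between the Gaussian ones. If $\Sym(Q)=\{I\}$, the models are equivalent.
\end{Lemma}
\paragraph{Proof}
Let $\mathcal A$ be the set of invertible kernel-preserving $A$ with $\wt Q=Q\circ A$. It contains $V^{1/2}O\wt V^{-1/2}$, and it is a coset of $\Sym(Q)$. Almost surely, therefore, one of the events
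\[
\mathcal E_A=\{A\wt VA^\top=V\},\qquad A\in\mathcal A,
\]
occurs. If $\Sym(Q)$ is countable, fix an $A$ for which $\mathcal E_A$ has positive probability.

Let $\mathcal D$ be the affine space of diagonal matrices with entry $1$ at each Gaussian index. The matrices $V$ and $\wt V$ have densities on $\mathcal D$ and $\wt{\mathcal D}$. So the affine subspace $\{D\in\wt{\mathcal D}:ADA^\top\in\mathcal D\}$ has positive measure and equals $\wt{\mathcal D}$. The same argument for $A^{-1}$ gives $A\wt{\mathcal D}A^\top=\mathcal D$. In particular the models have equally many non-Gaussian components.

For a non-Gaussian index $j$, it follows that $(Ae_j)(Ae_j)^\top$ is diagonal and supported on non-Gaussian indices. Thus $Ae_j$ is a multiple of one such $e_i$. The unique element of least rank in $\mathcal D$ is the projection $\Pi$ onto the Gaussian coordinates, so $A\wt\Pi A^\top=\Pi$. Hence the remaining columns vanish at non-Gaussian indices and form an orthogonal matrix.

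If $\Sym(Q)=\{I\}$, then $\mathcal E_A$ has probability one. So $\wt\tau_j=A_{ij}^2\tau_i$ for corresponding non-Gaussian indices. Both Gamma variables have mean $1$, whence $A_{ij}^2=1$. Their variances then give $\wt\nu_j=\nu_i$. \done

\medskip
The \emph{test functions} $g$ are the indicators of a fixed countable generating $\pi$-system of $\mathcal X$. Put
\[
h_g(s)=\int g\,dQ_s,\qquad B_g(y)=\E\,h_g(y+\xi),\quad\xi\sim\mathcal N(0,I).
\]
The numbers $h_g(s)$ determine $Q_s$. Each $B_g$ is entire, and determines $h_g$ almost everywhere because Gaussian convolution is injective on bounded functions.

For test functions $g_1,\dots,g_k$ and $k\times k$ correlation matrices $R=(R^1,\dots,R^N)$, define
\[
F(R)=\E\prod_{j=1}^kh_{g_j}(Y_j).
\]
Here the vectors $(Y_{1i},\dots,Y_{ki})\sim\mathcal N(0,R^i)$ are independent over $i$. In a Gaussian model, for \emph{distinct} lattice locations,
\begin{equation}\label{e:mom}
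\E\prod_jg_j(x_{l_j})=F(R),\qquad R^i_{jj'}=\kappa_i(l_j-l_{j'}).
\end{equation}
By stationarity we may use any locations in $\mathbb Z^d$, also when $\Lbb=\mathbb N^d$.

\begin{Lemma}\label{l:F}
$F$ is continuous, and it is real analytic where all $R^i$ are positive definite. Its Taylor series at the identity matrices is the expansion of
\[
\exp\Big(\sum_i\sum_{j<j'}R^i_{jj'}\,\partial_{y_{ji}}\partial_{y_{j'i}}\Big)\prod_jB_{g_j}(y_j)\Big|_{y=0}.
\]
\end{Lemma}
\paragraph{Proof}
Approximate each $h_{g_j}$ in Gaussian $L^1$ by continuous functions with values in $[0,1]$. Each $Y_j$ is standard normal for every $R$, so this approximates $F$ uniformly by continuous functions.

Near a positive definite point, the density $p_R(y)$ is holomorphic in $R$ and has a uniform Gaussian bound. This gives analyticity. Finally, Fourier transformation shows that $\partial p_R/\partial R^i_{jj'}=\partial_{y_{ji}}\partial_{y_{j'i}}p_R$. Iterating this identity under the integral gives the Taylor coefficients. \done

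\section{Appendix: Proofs of Theorems}\label{a:proofs}
\paragraph{Proof of Theorem~\ref{t:inj}}
Equivalent models give the same law. For the converse, note that an injective channel has $\Sym(Q)=\{I\}$. By Lemmas~\ref{l:couple} and~\ref{l:lift}, it suffices to take two Gaussian models with the same law and show that $\wt Q=Q\circ O$ with $O$ orthogonal and kernel-preserving.

\emph{Step 1: leaving the lattice.} Fix $e\in\mathbb Z^d\setminus\{0\}$, distinct integers $n_1,\dots,n_k$, and test functions. Regard $z$ and $\wt z$ as fields on $\R^d$, and put
\[
\Delta(t)=\E\prod_jh_{g_j}(z_{tn_je})-\E\prod_j\wt h_{g_j}(\wt z_{tn_je}),\qquad t>0.
\]
The correlation matrices here are positive definite. Indeed, $t\mapsto\kappa_i(te)$ vanishes at infinity, so its spectral measure has no atoms, while a nonzero trigonometric polynomial has only countably many real zeros. By Lemma~\ref{l:F} and tameness, $\Delta$ is analytic on $(0,\infty)$.

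For large $t$, the off-diagonal correlations lie in a small cube about zero, near which $F$ and $\wt F$ are analytic. By (O1), $\Delta$ is definable for large $t$. By \eqref{e:mom} it vanishes at every positive integer. By (O3) it vanishes on an interval, and hence identically.

Taking $t$ to be the reciprocal of an integer, we get
\[
\E\prod_jh_{g_j}(z_{t_je})=\E\prod_j\wt h_{g_j}(\wt z_{t_je})
\]
for all distinct rationals $t_j$. By continuity this holds for all real $t_j$, repeated or not.

Let $H=(h_g)_g$, a map into a countable product of unit intervals. Laws on such a product are determined by their moments. Therefore
\begin{equation}\label{e:pair}
(H(z_0),H(z_l))\overset d=(\wt H(\wt z_0),\wt H(\wt z_l))
\end{equation}
for every real multiple $l$ of a lattice vector, and by continuity for every $l\in\R^d$.

\emph{Step 2: linearity.} The maps $H$ and $\wt H$ are injective and Borel. By the Lusin--Souslin theorem, their images and inverses are Borel. By \eqref{e:pair}, $\phi=H^{-1}\circ\wt H$ is defined and injective on a set of full measure, and
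\[
(\phi(\wt z_0),\phi(\wt z_l))\overset d=(z_0,z_l).
\]
Conditioning on $\wt z_0$ is the same as conditioning on $\phi(\wt z_0)$. Hence
\[
\E[\phi_i(\wt z_l)\mid\wt z_0]=\kappa_i(l)\,\phi_i(\wt z_0).
\]
Choose $l\neq0$ on the first axis with $\kappa_i(l)>0$. By positive definiteness, all $|\wt\kappa_j(l)|<1$. So only finitely many $\alpha$ satisfy $\prod_j\wt\kappa_j(l)^{\alpha_j}=\kappa_i(l)$, and by Mehler's formula $\phi_i$ is almost everywhere a polynomial.

If its degree were at least two, we would have $|\phi_i(y)|\ge c\|y\|^2$ for large $y$ in an open cone. Then $\E\exp(\phi_i(\wt z_0)^2/4)=\infty$, which is impossible for a standard normal variable. So $\phi$ is affine. Its mean and covariance give $\phi(y)=Oy$ with $OO^\top=I$.

A linear map that is injective on a set of full measure has trivial kernel, by Fubini's theorem. Thus $O$ is square. Covariances at lag $l$ give $O\diag(\wt\kappa_j(l))=\diag(\kappa_i(l))\,O$ for all $l$, so $O$ is kernel-preserving. Finally, $\wt H=H\circ O$ means that $\wt Q=Q\circ O$.

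\emph{Additive channels.} No probability law on $\R^M$ is invariant under a nonzero translation. Hence an injective $f$ gives an injective channel. Also, $\wt Q=Q\circ A$ reads $P=\delta_{\wt f(s)-f(As)}*\wt P$, so $\wt f(s)-f(As)$ is almost everywhere constant. \done

\paragraph{Proof of Theorem~\ref{t:gen}}
Again it suffices to take two Gaussian models with the same law and show that $\wt Q=Q\circ O$ with $O$ orthogonal and kernel-preserving. All the assertions then follow from Lemmas~\ref{l:couple} and~\ref{l:lift}, since an invertible kernel-preserving matrix on components with distinct kernels is a scaled permutation.

\emph{Notation.} Let $e^{-\psi_1},\dots,e^{-\psi_K}$ be the distinct kernels occurring in either model, ordered so that $\psi_1(e_1)\le\dots\le\psi_K(e_1)$. Add dummy components, ignored by the channels, so that both models have latent space $E=E_1\oplus\dots\oplus E_K$, where the coordinates of $E_b$ have kernel $e^{-\psi_b}$.

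Consider variables $y_1,\dots,y_k\in E$, and call their indices \emph{vertices}. Let $\nabla^b_j$ be the gradient in the $E_b$ part of $y_j$. Put
\[
D^b_{jj'}=(\nabla_j^b)^\top\nabla^b_{j'},\qquad D_{jj'}=(D^1_{jj'},\dots,D^K_{jj'}),
\]
where $j=j'$ is allowed. For a polynomial $p$ in these commuting operators, put
\[
\Lambda(p)=p(D)\prod_{j=1}^kB_{g_j}(y_j)\Big|_{y=0}.
\]
Call $p$ \emph{matched} if $\Lambda(p)=\wt\Lambda(p)$ for all test functions $g_1,\dots,g_k$. Steps 1 and 2 show that every polynomial is matched.

A \emph{weight} is a function $w=\sum_b\alpha_b\psi_b$ on $\R^d$ with non-negative integers $\alpha_b$. Define
\[
S_w(X_1,\dots,X_K)=\sum_{\alpha:\ \sum_b\alpha_b\psi_b=w}\frac{X^\alpha}{\alpha!}.
\]
Since all $\psi_b(e_1)>0$, the sum is finite and $S_0=1$. Evaluating the constraint at $e_1$ also shows that
\begin{equation}\label{e:tri}
S_{\psi_b}(X)=X_b+\text{a polynomial in }X_1,\dots,X_{b-1}.
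\end{equation}

\emph{Step 1: for every array of weights $\mathbf w=(w_{jj'})_{j<j'}$, the product $\prod_{j<j'}S_{w_{jj'}}(D_{jj'})$ is matched.}

For $\mathbf l=(l_1,\dots,l_k)$ put $W_{\mathbf w}(\mathbf l)=\sum_{j<j'}w_{jj'}(l_j-l_{j'})$. We first show that if $W_{\mathbf w}=W_{\mathbf w'}$ on a nonempty open set, then $\mathbf w=\mathbf w'$. Differentiate once in $l_j$ and once in $l_{j'}$. The Hessian of $u=w_{jj'}-w'_{jj'}$ then vanishes on an open subset of $\R^d\setminus\{0\}$.
\begin{itemize}
\item If $d\ge2$, then $u$ is analytic on the connected set $\R^d\setminus\{0\}$, so it is affine. It is also continuous, even and zero at the origin, so $u=0$.
\item If $d=1$, then $u(l)=\sum_\gamma c_\gamma|l|^\gamma$ with $c_\gamma\gamma(\gamma-1)=0$ for each $\gamma$. No exponent is $1$, so $u=0$.
\end{itemize}

Fix the test functions. In Lemma~\ref{l:F}, give all coordinates of $E_b$ the same correlations $\rho^b_{jj'}$. Near $\rho=0$,
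\[
(F-\wt F)(\rho)=\sum_ma_m\rho^m,\qquad a_m=\frac{(\Lambda-\wt\Lambda)(D^m)}{m!},\qquad|a_m|\le C_0^{1+|m|},
\]
where $m=(m^b_{jj'})_{b,\,j<j'}$ is a multi-index. Let $\mathbf w(m)$ have entries $\sum_bm^b_{jj'}\psi_b$. We must show that
\[
c_{\mathbf w}=\sum_{m:\,\mathbf w(m)=\mathbf w}a_m
\]
vanishes for every $\mathbf w$.

Suppose not, and let $\mathcal M=\{m:c_{\mathbf w(m)}\ne0\}$. By Dickson's lemma, $\mathcal M$ has finitely many minimal elements $m_1,\dots,m_r$ in the coordinate-wise order. By the first paragraph, there is a configuration of distinct rational points at which distinct arrays among the $\mathbf w(m_q)$ give distinct values of $W$. Rescale it to an integer configuration $\mathbf l$. The corresponding functions $t\mapsto W_{\mathbf w}(t\mathbf l)$ are distinct finite combinations of positive powers of $t$, so their differences tend to $\pm\infty$. Let $\mathbf w^*$ be the array giving the eventually smallest one, and put $\epsilon(t)=\exp(-W_{\mathbf w^*}(t\mathbf l))$.

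At the locations $t\mathbf l$ we have $\rho^m=\exp(-W_{\mathbf w(m)}(t\mathbf l))$, and $\rho\to0$ as $t\to\infty$. For large integers $t$, equation \eqref{e:mom} and grouping by arrays give
\[
0=c_{\mathbf w^*}\epsilon(t)+\sum_{m\in\mathcal M,\ \mathbf w(m)\neq\mathbf w^*}a_m\rho^m.
\]
Each index in this sum is $m_q+n$ with $n\ge0$, where $\mathbf w(m_q)\ne\mathbf w^*$ or $n\ne0$. So the sum is bounded in absolute value by a constant times
\[
\sum_{q:\,\mathbf w(m_q)\ne\mathbf w^*}\rho^{m_q}\sum_n(C_0\rho)^n+\epsilon(t)\sum_{n\ne0}(C_0\rho)^n=o(\epsilon(t)).
\]
Hence $c_{\mathbf w^*}=0$, a contradiction.

\emph{Step 2: every polynomial is matched.} We prove the following by induction on $b$.
\begin{quote}
$(\mathrm I_b)$ For every $k$ and all weights, $q\prod_{j<j'}S_{w_{jj'}}(D_{jj'})$ is matched whenever $q$ is a polynomial in the $D^c_{jj'}$ with $c\le b$ and $j\le j'$.
\end{quote}
Step~1 is $(\mathrm I_0)$, and $(\mathrm I_K)$ with zero weights is the claim. Assume $(\mathrm I_{b-1})$. By \eqref{e:tri} and $S_0=1$, we obtain:
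\begin{quote}
$(*)$ The products in $(\mathrm I_{b-1})$ remain matched when any of the factors $S_{w_{jj'}}(D_{jj'})$ are replaced by $D^b_{jj'}$.
\end{quote}
This allows a factor $D^b_{jj'}$ only on a pair of distinct vertices that carries no other such factor and no nonzero weight. We reduce to this case by routing each factor through new vertices.

For a test function $g$ and a weight $w$, define a matrix on $E_b$ by
\begin{align*}
\Gamma_{g,w}&=\nabla_1^b(\nabla_2^b)^\top S_w(D_{12})\,B_g(y_1)B_g(y_2)\big|_{y=0}\\
&=\sum_\beta\frac1{\beta!}\big(\nabla^b\partial^\beta B_g(0)\big)\big(\nabla^b\partial^\beta B_g(0)\big)^\top .
\end{align*}
The second line follows from the multinomial theorem. Its sum is over the multi-indices $\beta=(\beta^1,\dots,\beta^K)$ on $E$ with $\sum_c|\beta^c|\psi_c=w$.

These matrices are positive semidefinite. Every $\beta$ occurs for some $w$, and $B_g$ is entire, so their common kernel is
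\[
U_b=\{u\in E_b:\partial_uB_g\equiv0\text{ for all }g\}.
\]
By finite dimensionality there is one finite set of pairs $(g,w)$ such that the sums $\Gamma=\sum\Gamma_{g,w}$ and $\wt\Gamma=\sum\wt\Gamma_{g,w}$ over that set have kernels $U_b$ and $\wt U_b$. Choose a polynomial $\pi$ with $\pi(0)=0$ that equals $1$ at every nonzero eigenvalue of $\Gamma$ and of $\wt\Gamma$. Then $\pi(\Gamma)$ and $\pi(\wt\Gamma)$ are the orthogonal projections of $E_b$ onto $U_b^\perp$ and $\wt U_b^\perp$.

Derivatives along $U_b$ annihilate every $B_g$. Inside $\Lambda$, we may therefore replace any factor $D^b_{jj'}$ by $(\nabla^b_j)^\top\pi(\Gamma)\nabla^b_{j'}$, and likewise inside $\wt\Lambda$. Expanding $\pi$ gives a linear combination, \emph{with the same coefficients in both models}, of operators
\[
(\nabla_j^b)^\top\Gamma_{g'_1,w_1}\cdots\Gamma_{g'_n,w_n}\nabla^b_{j'},\qquad n\ge1.
\]
By the definition of $\Gamma_{g,w}$, inserting this operator has the same effect as adding new vertices $a_1,a_1',\dots,a_n,a_n'$, with test function $g'_r$ at $a_r$ and $a_r'$, and inserting
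\[
D^b_{ja_1}\,S_{w_1}(D_{a_1a_1'})\,D^b_{a_1'a_2}\cdots S_{w_n}(D_{a_na_n'})\,D^b_{a_n'j'}.
\]
The factors in this chain lie on distinct new pairs of vertices, even when $j=j'$.

Now take a product as in $(\mathrm I_b)$ with $q$ a monomial. Make this replacement for each factor $D^b_{jj'}$ of $q$, using fresh vertices each time. Its values under $\Lambda$ and $\wt\Lambda$ become the same linear combination of values of products covered by $(*)$. This proves $(\mathrm I_b)$.

\emph{Step 3: recovering the channel.} Let $\mathcal O=\prod_b\mathrm O(E_b)$, with Haar probability measure $dO$. The function
\[
\Psi(y_1,\dots,y_k)=\int_{\mathcal O}\Big[\prod_jB_{g_j}(Oy_j)-\prod_j\wt B_{g_j}(Oy_j)\Big]dO
\]
is entire and $\mathcal O$-invariant. The operators $D^b_{jj'}$ commute with the action of $\mathcal O$, so Step~2 gives $p(D)\Psi(0)=0$ for every $p$.

The first fundamental theorem for the orthogonal group states that its polynomial invariants of several vectors are polynomials in their inner products (Weyl, 1939). Apply it block by block to a homogeneous part $\Psi_n=\sum_{|\beta|=n}c_\beta y^\beta$ of $\Psi$. It shows that $\Psi_n(\partial)=p(D)$ for some $p$. Hence
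\[
0=\Psi_n(\partial)\Psi(0)=\sum_{|\beta|=n}\beta!\,c_\beta^2,
\]
and so $\Psi=0$.

Let $y$ range over a countable dense subset of $E$. The continuous maps $O\mapsto(B_g(Oy))_{g,y}$ and $O\mapsto(\wt B_g(Oy))_{g,y}$ take values in a countable product of unit intervals. We have just shown that they send Haar measure to laws with equal moments, hence to the same law. Their compact images therefore intersect. Consequently there is a single $O\in\mathcal O$ with $\wt B_g=B_g\circ O$ for all $g$.

\emph{Step 4: removing the dummy components.} Let $E_b^0$ and $\wt E_b^0$ be the spans of the original coordinates in $E_b$ for the two models. A vector $u\in E_b$ lies in $U_b$ exactly when the channel is invariant under translations along $u$. Since $Q$ is not redundant, $U_b^\perp=E_b^0$. Also $\wt U_b^\perp\subseteq\wt E_b^0$, and Step~3 gives $O\wt U_b^\perp=U_b^\perp$.

The inclusions are equalities if $\wt Q$ is not redundant. They are also equalities if $\wt N\le N$, because $\sum_b\dim\wt U_b^\perp=N$. So $O$ restricts to an orthogonal kernel-preserving map between the original latent spaces. There, $\wt B_g=B_g\circ O$ gives $\wt h_g=h_g\circ O$ almost everywhere for all $g$. Thus $\wt Q=Q\circ O$. \done

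\paragraph{Proof of Theorem~\ref{t:add}}
\emph{Step 1: removing the noise.} We show that, after moving a constant between $f$ and the noise, $P=\wt P$ and the fields $f(s)$ and $\wt f(\wt s)$ have the same law. Under (i), this is the theorem quoted in Section~\ref{s:snica}.

Under (ii), take distinct locations $l_1,l_2,\dots$ and put $\mu_n=n^{-1}\sum_{j\le n}\delta_{f(s_{l_j})}$. The mean of $\mu_n$ does not depend on $n$, so these random measures form a tight sequence. Along a subsequence, $\mu_n$ and $\wt\mu_n$ converge in law to random probability measures $\mu$ and $\wt\mu$. For bounded continuous $g$, the average of the $g(x_{l_j})$ differs from $\int g\,d(\mu_n*P)$ by $O(n^{-1/2})$ in $L^2$. Hence $\mu*P$ and $\wt\mu*\wt P$ have the same law.

By Markov's inequality, for every $n$ and $\eta>0$,
\[
\Pr\Big(\frac1n\sum_{j\le n}\|s_{l_j}\|^2\le2N\eta\Big)\ge\tfrac12\Pr\big(\max_iV_{ii}\le\eta\big)>0.
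\]
Since $f$ is continuous at $0$, for small $\eta$ this event puts $\mu_n$ in any prescribed closed neighbourhood of $\delta_{f(0)}$. By the portmanteau theorem, $\delta_{f(0)}$ lies in the support of the law of $\mu$.

So $\delta_{f(0)}*P$ is a weak limit of measures $\lambda_k*\wt P$. The $\lambda_k$ are then tight, and $\delta_{f(0)}*P=\lambda*\wt P$ for some probability law $\lambda$. By the symmetric argument, the characteristic functions of $P$ and $\wt P$ have equal moduli. That of $\lambda$ therefore has modulus one near the origin, so $\lambda$ is a point mass. After translating, $P=\wt P$. We can now cancel the noise factors from the joint characteristic functions of $x$ on a dense set, and conclude by continuity.

\emph{Step 2: smoothness.} Let $p$ be the law of $s_l$, and put $\rho_i=\kappa_i(l,l')$. Let $r(s,s')=\prod_ir_i(s_i,s_i')$ be the density of $(s_l,s_{l'})$ with respect to $p\otimes p$. By Step~1 and the Lusin--Souslin theorem, $\phi=f^{-1}\circ\wt f$ is an isomorphism, modulo null sets, from $(\R^{\wt N},\wt p)$ to $(\R^N,p)$. It maps the law of the field $\wt s$ to that of $s$. In particular, almost everywhere,
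\begin{equation}\label{e:r}
r(\phi(s),\phi(s'))=\wt r(s,s').
\end{equation}

Define $\iota(s)=r(s,\cdot)\in L^1(p)$. This is the conditional law of $s_{l'}$ given $s_l=s$. It is a product of $t$ laws with $\nu_i+1$ degrees of freedom, centres $\rho_is_i$, and squared scales $(1-\rho_i^2)(\nu_i+s_i^2)/(\nu_i+1)$. The map $\iota$ is smooth. It is an injective immersion, because the conditional means $\rho_is_i$ can be differentiated under the integral and $\rho_i\ne0$. It is proper, because the conditional laws along an unbounded sequence are not tight. So $\iota$ is a smooth embedding with closed image, and so is $\wt\iota$.

Composition with $\phi$ is a linear isometry $U$ from $L^1(p)$ onto $L^1(\wt p)$. By \eqref{e:r}, $U\iota(\phi(s))=\wt\iota(s)$ for almost all $s$. Sets of full measure are dense, so the closed images of $U\iota$ and $\wt\iota$ coincide. Thus $\phi$ agrees almost everywhere with the diffeomorphism $(U\iota)^{-1}\circ\wt\iota$, and $\wt N=N$. For this version of $\phi$, \eqref{e:r} holds everywhere.

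\emph{Step 3: separation.} Let $J$ be the Jacobian of $\phi$. Mixed differentiation of the logarithm of \eqref{e:r} gives
\begin{equation}\label{e:J}
J(s)^\top\diag\big(m_i(\phi_i(s),\phi_i(s'))\big)\,J(s')=\diag\big(\wt m_j(s_j,s_j')\big),
\end{equation}
where $m_i=\partial_a\partial_b\log r_i$. Omitting the index,
\[
m(a,b)=(\nu+2)\,\frac{\rho\nu(1-\rho^2)-\rho a^2+2ab-\rho b^2}{\big(\nu(1-\rho^2)+a^2-2\rho ab+b^2\big)^2}.
\]
The numerator is a quadratic in $b$ with discriminant $4(1-\rho^2)(a^2+\rho^2\nu)>0$. So $m(a,\cdot)$ takes both zero and nonzero values for every $a$.

Fix $s$ and $j$, and choose $s'$ so that the right side of \eqref{e:J} is a nonzero multiple of $e_je_j^\top$. The diagonal matrix on the left then has rank one, so some row of $J(s)$ is proportional to $e_j^\top$. This holds for every $j$, so $J(s)$ is a scaled permutation. By continuity the permutation does not depend on $s$. After relabelling, $\phi_i$ is a strictly monotone function of $s_i$ alone.

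\emph{Step 4: the component-wise maps.} The map $\phi_i$ preserves medians, so $\phi_i(0)=0$. It carries the pair law of $\wt s^{(i)}$ to that of $s^{(i)}$, so $r_i(\phi_i(a),0)=\wt r_i(a,0)$. The $t$ densities give $r_i(a,0)\asymp|a|^{-1}$ as $|a|\to\infty$, whatever $\nu_i$ is. Therefore $|\phi_i(a)|\asymp|a|$.

The marginal tails have orders $|a|^{-\nu_i}$ and $|a|^{-\wt\nu_i}$, so $\wt\nu_i=\nu_i$. A strictly monotone map preserving a centred $t$ law is $a\mapsto\pm a$. Hence $\phi$ is a signed permutation. Finally, the kernels agree, because the law of a component determines its kernel through $\Pr(s^{(i)}_{l_1}>0,\,s^{(i)}_{l_2}>0)=\frac14+\frac1{2\pi}\arcsin\kappa_i(l_1,l_2)$. \done

\medskip
Step~4 does not use $\rho_i\neq0$. So even with zero correlations, any continuous component-wise bijections left by the theorem of H\"alv\"a et al.\ (2024) are sign changes in our normalization.

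\section{Appendix: Counterexamples}
\paragraph{Proof of Proposition~\ref{p:sharp}}
(a) Take $m$ locations and one component with fixed $\nu$ and a squared exponential kernel. Consider Bernoulli channels with success probability $\sum_{k=0}^{2^m}a_k\Phi(s-k)$, where $\Phi$ is the normal distribution function and $a$ lies in the open probability simplex. These functions are distinct and strictly increasing. So the channels are injective and the models are pairwise inequivalent. The observed law is a continuous map from a set of dimension $2^m$ into $\R^{2^m-1}$. By invariance of domain, it is not injective.

(b) Let $s$ be Gaussian with a squared exponential kernel $\kappa$, and let $x_l=(s_l+\varepsilon_l)/\sqrt2$ with standard normal noise. On the lattice, $x$ has the law of a noise-free Gaussian component with kernel $\frac12\kappa(l)+\frac12\prod_{r=1}^d(1-|l_r|)_+$.

(c) For $\nu=1$, the variable $1/\tau$ has Laplace transform $e^{-\sqrt{2\lambda}}$. So $(1/\tau_1+1/\tau_2)/4$ has the law of $1/\tau$. Hence the average of two independent $t$-processes with $\nu=1$ and a common kernel has the law of one of them.

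(d) Let $X,Y,Z$ be the Pauli matrices, and let $T_1,\dots,T_5$ be
\[
Z\otimes I\otimes I,\quad X\otimes I\otimes I,\quad Y\otimes Y\otimes I,\quad Y\otimes X\otimes Y,\quad Y\otimes Z\otimes Y.
\]
These $8\times8$ matrices are real, symmetric and traceless. They anticommute, each squares to $I$, and $T_1\cdots T_5=I$. Put $T_j^\pm=T_j\oplus(\pm T_j)$. Observe $16$ Gaussian components with kernel $e^{-|l|}$, without noise, through
\[
f^\pm(z)=\big(\|z\|^2,\ z^\top T_1^\pm z,\ \dots,\ z^\top T_5^\pm z\big)=(y_0,y_1,\dots,y_5).
\]
Neither channel is redundant, because of the first coordinate.

The latent process is the Ornstein--Uhlenbeck process with generator $\mathcal L=\sum_i\partial_i^2-z\cdot\nabla$. For either sign, and for $j,k\ge1$,
\begin{gather*}
\mathcal Ly_0=32-2y_0,\qquad\mathcal Ly_j=-2y_j,\\
\|\nabla y_0\|^2=4y_0,\qquad\nabla y_0\cdot\nabla y_j=4y_j,\qquad\nabla y_j\cdot\nabla y_k=4\delta_{jk}y_0.
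\end{gather*}
So in both models $\mathcal L$ acts on polynomials in $y$ through the same operator, which does not raise degrees. The same is then true of the semigroup. Letting time tend to infinity from $z=0$ shows that the stationary moments agree. By the Markov property, all joint moments agree. Gaussian quadratic forms have finite exponential moments near zero, so the two observed processes have the same law.

Suppose $f^-=f^+\circ A$. The first coordinate makes $A$ orthogonal, and the others give $A^\top T_j^+A=T_j^-$. This is impossible, since $T_1^+\cdots T_5^+$ has trace $16$ while $T_1^-\cdots T_5^-$ has trace $0$. \done

\end{document}
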